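# A Short Regret Proof for Weakly Coupled Multi-Agent Bandits, with Two Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song, de Veciana and Shakkottai (MobiHoc 2022) proposed a decentralized bandit algorithm for systems in which one arm of an agent is best in a majority of the environments created by another agent. Their main theorem is a logarithmic regret bound with an explicit constant. That theorem is false as printed, so it cannot be proved at full strength. We give a short proof of a corrected theorem for the same algorithm. The proof combines the standard single-bandit guarantee for Track-and-Stop with a union bound, Scheffé's argument and a geometric sum. The corrected statement adds a condition on the voting margin and ranks only the majority environments when forming the constant. We show that the margin condition cannot be weakened as a condition on vote counts, and that no algorithm achieves the printed constant.

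**KEYWORDS:** Online Learning, Bandit Algorithms, Weak Coupling, Track-and-Stop

## 1 INTRODUCTION

When neighboring base stations choose channels or schedulers, each choice changes the rewards available to the others. Learning over all joint choices is expensive. Song, de Veciana and Shakkottai [9] observed that the cost can be reduced if one arm of an agent is its best response to most choices of its neighbor. Their algorithm identifies the best arm in several such environments in parallel and treats the answers as votes. It commits as soon as one arm reaches a quota.

Their main result, Theorem 3.4 of [9], bounds the regret of this algorithm. Two steps of its proof fail. Lemma 3.2 there shows that the majority arm would eventually reach the quota, but another arm may reach it first. Lemma 3.3 there counts the time until a quota of subroutines have finished, but those subroutines may disagree. Both gaps lead to counterexamples to the theorem.

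This paper makes the following contributions.

**1. A Short Proof of the Corrected Theorem:** Theorem 3.4 below bounds the regret of the unmodified algorithm. Soundness is proved by counting wrong votes, with no limiting vote process and no reference to the order of the votes. The bound holds for every initial confidence level and has no $1+\epsilon$ factor. For a small enough value of the algorithm's parameter $\gamma$, it covers every sample allowed in [9] except an exact tie between two arms. Corollary 3.5 gives a sufficient condition for recovering the printed inequality itself.

**2. Necessity of the Corrections:** No algorithm attains the printed constant on both of two explicit $2\times3$ systems (Proposition 4.1). For every $\gamma<1$, any vote counts that violate our margin condition occur in a system with polynomial regret (Proposition 4.2). The proof of the upper bound does not use these examples.

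### 1.1 Related Work

**Weakly Coupled Bandits.** The model and the algorithm are from [9]. So are the split of regret into exploration and wrong commitment, and the summation over episodes. We know of no other proof or correction of that theorem. Our comparisons are with the conference paper; we have not checked the treatment in Song's dissertation [8].

**Best Arm Identification.** Track-and-Stop is due to Garivier and Kaufmann [2]. Like [9], we use the Gaussian version in Lattimore and Szepesvári [6] and quote its guarantee. Our Lemma 3.2 combines a bound on the stopping statistic from [2, Section 3.2] with Scheffé's argument [7]. Voting among best-arm subroutines appears earlier in Hillel et al. [4].

**From Identification to Regret.** Strategies that identify an arm and then commit to it are studied in [3]. Doubly exponential restarts are a standard way to preserve logarithmic regret; see [1]. Proposition 4.1(ii) uses the usual two-point testing method [6, Chapters 14–16].

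### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Logarithms are natural. In asymptotic statements, the system, the sample of environments and the algorithm's parameters are fixed.

## 2 PROBLEM FORMULATION

### 2.1 Two-Agent Weakly Coupled Systems

In each round Agent 1 picks $i\in[k_1]$ and Agent 2 picks $j\in[k_2]$, where $k_1,k_2\ge2$. They receive Gaussian rewards with means $\mu^{(1)}_{i,j}$ and $\mu^{(2)}_{i,j}$. Variances are normalized to one, as in [6], and the noise is independent across rounds. Put $\mu_{i,j}=\mu^{(1)}_{i,j}+\mu^{(2)}_{i,j}$. As is implicit in [9], the best responses
$$i_1^*(j)=\arg\max_i\mu^{(1)}_{i,j},\qquad i_2^*(i)=\arg\max_j\mu^{(2)}_{i,j}$$
are assumed unique. Each $j$ is called an *environment* for Agent 1.

**Majority Condition** ([9, Condition 2]). *For some $\gamma\in(0,1]$ and some arm $i^{\mathsf M}$, at least $(1+\gamma)k_2/2$ environments satisfy $i_1^*(j)=i^{\mathsf M}$. Moreover, the pair $(i^{\mathsf M},i_2^*(i^{\mathsf M}))$ maximizes $\mu_{i,j}$.*

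We call these the *majority environments* and the *target pair*. The condition remains true when $\gamma$ is decreased.

### 2.2 Regret

If $(i_t,j_t)$ is played in round $t$, then
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big(\mu_{i^{\mathsf M},i_2^*(i^{\mathsf M})}-\mu_{i_t,j_t}\big).$$
A round costs nothing when the target pair is played. Otherwise it costs at most $\Delta_{\max}=\max\mu_{i,j}-\min\mu_{i,j}$.

## 3 ALGORITHM AND ANALYSIS

### 3.1 Building Block: Track-and-Stop

For $w\in[0,\infty)^k$ and $x\in\mathbb R^k$ with largest coordinate $x_{i^*}$, define (with $0/0=0$)
$$\psi(w,x)=\min_{i\ne i^*}\frac{w_{i^*}w_i}{w_{i^*}+w_i}\cdot\frac{(x_{i^*}-x_i)^2}{2},\qquad \frac1{\rho(x)}=\max_{w:\,\sum w_i=1}\psi(w,x).$$
Two arms with gap $d$ have $\rho=8/d^2$. For $k$ arms with all gaps at least $d$, uniform weights give $\rho\le4k/d^2$.

Track-and-Stop with confidence $\delta$, written $\mathsf{TAS}(\delta)$, first pulls each arm once. Its sampling rule does not depend on $\delta$ and, if continued forever, pulls every arm infinitely often. Let $N(t)$ and $\hat x(t)$ be the pull counts and empirical means after $t$ pulls. The procedure returns the empirically best arm at the first time $\tau\ge k$ at which
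$$Z_t:=\psi(N(t),\hat x(t))\ \ge\ \beta_t(\delta):=k\log(t^2+t)+f^{-1}(\delta).$$
Here $f(y)=e^{k-y}(y/k)^k$ on $[k,\infty)$. In particular $\beta_t(\delta)\ge\log(1/\delta)$, and $\beta_t(\delta)\sim\log(1/\delta)$ as $\delta\to0$ for fixed $t$.

The following single-bandit result is the only one imported by the proof of the main theorem.

**Lemma 3.1** ([6, Theorem 33.6 and Lemma 33.7]). *On a unit-variance Gaussian bandit with mean vector $x$ and a unique best arm, $\mathsf{TAS}(\delta)$ returns a wrong arm with probability at most $\delta$, and $\mathbb E\tau/\log(1/\delta)\to\rho(x)$ as $\delta\to0$.*

In quoting this result, [9] prints the formula for $1/\rho$ in place of $\rho$. We use the intended quantity. Our counterexamples apply under either reading.

Waiting for several runs involves a maximum of stopping times, so we need convergence in $L^1$.

**Lemma 3.2.** *With $L=\log(1/\delta)$ and $\rho=\rho(x)$, we have $\mathbb E|\tau/L-\rho|\to0$ as $\delta\to0$.*

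*Proof.* Use one infinite run of the sampling rule for all $\delta$. Almost surely $\hat x(t)\to x$, so
$$Z_t=(1+o(1))\,\psi(N(t),x)\le(1+o(1))\,t/\rho .$$
Since $Z_\tau\ge L$, it follows that $\tau\to\infty$ and $\liminf\tau/L\ge\rho$ almost surely. Now
$$\mathbb E|\tau/L-\rho|=\mathbb E(\tau/L-\rho)+2\,\mathbb E(\rho-\tau/L)^+.$$
The first term tends to zero by Lemma 3.1, and the second by bounded convergence. □

### 3.2 Algorithm for Weakly Coupled Systems

We restate Algorithm 1 of [9]. Its inputs are $\gamma$, an integer $T_0\ge1$, a confidence $\delta_0\in(0,1)$, and a sample $\mathcal S\subseteq[k_2]$ of size $s$. All expectations are conditional on $\mathcal S$. Set
$$n=\lceil s/2\rceil,\qquad q=\lfloor(1-\gamma)s/2\rfloor+1,\qquad r=n-q+1\ge1 .$$
Episode $l=0,1,\dots$ lasts $T_l=\frac12T_0\,2^{2^l}$ rounds. It uses the confidence $\delta_l=2\delta_0\,2^{-2^l}$ and a second confidence $\delta_l'$ defined by
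$$\mathbb P\big(\mathrm{Bin}(n,\delta_l')\ge r\big)=\delta_l .$$
This is $h(\delta_l)$ in [9], with the misprint $s(k_1)$ read as $s$. The event above says that some $r$ of the $n$ trials all succeed, so
$$(\delta'_l)^r\le\delta_l\le2^n(\delta'_l)^r.\tag{1}$$

Each episode starts with fresh data and runs through the following phases until its time expires.

- **Phase (1a).** Agent 1 keeps one run of $\mathsf{TAS}(\delta_l')$ for each $j\in\mathcal S$. Agent 2 cycles through the environments whose runs are unfinished, so each such run gets one pull per cycle. A finished run votes for the arm it returns. The phase ends when an arm has $q$ votes or all runs have finished. Let $I_1$ be an arm with the most votes.
- **Phase (1b).** Agent 1 plays $I_1$. Agent 2 runs $\mathsf{TAS}(\delta_l)$ and obtains $I_2$.
- **Phase (2).** The agents play $(I_1,I_2)$.

### 3.3 Regret Analysis

Let $g$ be the number of majority environments in $\mathcal S$. Let $b$ be the largest number of environments in $\mathcal S$ that share a best arm other than $i^{\mathsf M}$. Write $\rho_j=\rho(\mu^{(1)}_{\cdot,j})$, and let $\rho_{(q)}$ be the $q$-th smallest of these values over $\mathcal S$. The constants of [9] are
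$$C^{(1a)}=\sum_{j\in\mathcal S}\min(\rho_j,\rho_{(q)}),\qquad C^{(1b)}=\max_i\rho(\mu^{(2)}_{i,\cdot}).$$
The printed theorem asserts that if $g\ge s/2$, then for each $\epsilon>0$ there is a $\delta_0$ with
$$\mathrm{Regret}_T\le4(1+\epsilon)\Delta_{\max}\big(C^{(1a)}+C^{(1b)}\big)\max\big(\log(2T/T_0),1\big)+o(\log T).\tag{2}$$
We work under the hypothesis
$$g\ge s/2\qquad\text{and}\qquad b+r\le q.\tag{3}$$
The second inequality is the added *margin condition*.

#### 3.3.1 Soundness of Phase (1).

Fix an episode and write $\delta=\delta_l$ and $\delta'=\delta_l'$. Generate in advance a complete run for each $j\in\mathcal S$, of length $\tau_j$. Also generate Agent 2's complete run against $i^{\mathsf M}$, of length $\sigma$. These runs use separate samples and are independent. The algorithm reveals initial segments of them as needed.

Let $F$ be the event that Agent 2's run errs or that at least $r$ of Agent 1's runs err.

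**Lemma 3.3.** *We have $\mathbb P(F)\le2^s\delta$. Under (3), outside $F$, the exploration phases select the target pair if allowed to finish.*

*Proof.* A union bound and (1) give $\mathbb P(F)\le\delta+\binom sr(\delta')^r\le2^s\delta$. Outside $F$, the complete runs give $i^{\mathsf M}$ at least $g-r+1\ge q$ votes. They give any other arm at most $b+r-1<q$ votes. Hence $I_1=i^{\mathsf M}$ in whatever order the votes arrive, and then $I_2=i_2^*(i^{\mathsf M})$. □

#### 3.3.2 Regret.

Let $\mathcal A$ consist of $q$ *majority* environments in $\mathcal S$ with the smallest values of $\rho_j$. Define
$$\theta=\max_{j\in\mathcal A}\rho_j,\qquad C=\sum_{j\in\mathcal S}\min(\rho_j,\theta).$$
Thus $C$ is the constant $C^{(1a)}$ with the $q$-th smallest value taken over majority environments only. Environments harder than $\theta$ are still charged only $\theta$.

**Theorem 3.4.** *Under (3), for every $T_0$ and every $\delta_0$,*
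$$\mathrm{Regret}_T\le4\Delta_{\max}\Big(\frac Cr+C^{(1b)}\Big)\log T+o(\log T).$$

*Proof.* Put $K=C/r+C^{(1b)}$ and consider episode $l\to\infty$. Let $L=\log(1/\delta)$ and $L'=\log(1/\delta')$. Then $L=2^l\log2+O(1)$, and (1) gives $L'=L/r+O(1)$. By Lemma 3.2,
$$W=\sum_{j\in\mathcal S}|\tau_j-\rho_jL'|$$
has expectation $o(L)$.

Run $j$ never takes more than $\rho_jL'+W$ pulls. Except with probability at most $q\delta'$, all runs in $\mathcal A$ vote for $i^{\mathsf M}$. In that case phase (1a) ends within $\theta L'+W$ cycles, so run $j$ takes at most $\min(\rho_j,\theta)L'+W$ pulls. The expected length of phase (1a) is therefore at most
$$CL'+q\delta'L'\sum_{j\in\mathcal S}\rho_j+s\,\mathbb EW=(C/r+o(1))L .$$

Let $M_l$ count the rounds of the episode in which the target pair is not played. Always $M_l\le T_l$. Outside $F$, Lemma 3.3 bounds $M_l$ by the length of phase (1a) plus $\sigma$, even if the episode ends during exploration. Using Lemma 3.1 for $\sigma$ and the identity $\delta_lT_l=\delta_0T_0$, we obtain
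$$\mathbb EM_l\le(K+o(1))L+2^s\delta_0T_0=(K+o(1))\,2^l\log2 .$$

If round $T$ lies in episode $m\ge1$, then $T\ge T_{m-1}$, so $2^{m-1}\log2\le\log(2T/T_0)$. Hence
$$\mathrm{Regret}_T\le\Delta_{\max}\sum_{l\le m}\mathbb EM_l\le\Delta_{\max}(K+o(1))\,2^{m+1}\log2\le(4\Delta_{\max}K+o(1))\log T.\qquad\square$$

**Corollary 3.5.** *Assume (3) and $\theta\le r\rho_{(q)}$. The latter holds, for example, when the $q$ easiest sampled environments are majority environments. Then the printed bound (2) holds with $\epsilon=0$ and every $\delta_0$.*

*Proof.* For each $j$ we have $\min(\rho_j,\theta)\le r\min(\rho_j,\rho_{(q)})$. Hence $C/r\le C^{(1a)}$. □

**Remark 1 (Meeting the Margin Condition).** Run the algorithm with $\gamma\le1/s$. Then $q=n$ and $r=1$. Since $b\le s-g$, the original hypothesis $g\ge s/2$ now implies (3) unless $b=g=s/2$. For odd $s$ there is no exception.

**Remark 2 (Keeping a Small Quota).** The proof uses the parameters only through (1) and the inequalities $b+r\le q\le g-r+1$. Suppose $g\ge(1+\gamma)s/2$, as holds when $\mathcal S=[k_2]$. Then $b<q\le g$. One may therefore keep the quota of [9] for any such $\gamma$ and set $\delta_l'=\delta_l$. Theorem 3.4 holds for this variant with $r$ replaced by $1$.

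#### 3.3.3 Sampling.

A logarithmic number of sampled environments is enough.

**Corollary 3.6.** *Suppose the Majority Condition holds with parameter $\gamma_0$, and every best response beats the other arms by at least $d$. Draw $\mathcal S$ uniformly with $s=\min(k_2,\lceil2\gamma_0^{-2}\log k_2\rceil)$, and run the algorithm with $\gamma\le1/s$. With probability at least $1-1/k_2$ over $\mathcal S$,*
$$\mathrm{Regret}_T\le16\Delta_{\max}d^{-2}(sk_1+k_2)\log T+o(\log T).$$

*Proof.* If $s=k_2$, then $g>s/2$. Otherwise we use Hoeffding's inequality [5]: the mean of $s$ draws without replacement from a population in $[0,1]$ falls at least $y$ below its expectation with probability at most $e^{-2sy^2}$. Taking $y=\gamma_0/2$ gives $\mathbb P(g\le s/2)\le1/k_2$. Now apply Remark 1 and Theorem 3.4, with $C\le4sk_1/d^2$ and $C^{(1b)}\le4k_2/d^2$. □

The term $k_2$ is the cost of phase (1b). It is omitted in Corollary 3.5 of [9].

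## 4 NECESSITY OF THE CORRECTIONS

Throughout this section, $L=\log(1/\delta_l)$ and $L'=\log(1/\delta_l')$. If $T$ is the last round of episode $l$, then $T\sim T_l$ and $\log T\sim L$.

### 4.1 The Constant

**Setting:** Let $\eta=10^{-4}$. In systems $P_+$ and $P_-$, the two agents have independent noise and the same matrix of means,
$$\mu^{(1)}=\mu^{(2)}=\begin{pmatrix}1&0&2\\0&1&2\pm\eta\end{pmatrix}.$$
Both systems satisfy the Majority Condition with $\gamma=1/3$. The target pair is $(2,3)$ in $P_+$ and $(1,3)$ in $P_-$.

Take $\mathcal S=[3]$. Then $q=g=2$ and $r=b=1$, so (3) holds. The two easy environments disagree, and the hard one decides the vote.

We have $C^{(1a)}=24$, $C^{(1b)}\le48$ and $\Delta_{\max}\le5$. These upper bounds also hold if $1/\rho$ is used in place of $\rho$. Thus (2) with $\epsilon=1$ would imply
$$\mathrm{Regret}_T\le(2880+o(1))\log T.\tag{4}$$

**Proposition 4.1.** *(i) For every $T_0$ and $\delta_0$, the algorithm of Section 3.2 violates (4) on each of $P_+$ and $P_-$. (ii) No algorithm, even a centralized one, satisfies (4) on both.*

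*Proof.* (i) With probability tending to one, runs 1 and 2 are correct and so vote differently. Phase (1a) must then complete run 3. By Lemma 3.1 and Markov's inequality, the phase fits inside the episode with probability tending to one.

When run 3 stops,
$$L'\le Z_\tau\le\tfrac12\min(N_1,N_2)(\hat x_1-\hat x_2)^2 .$$
As in the proof of Lemma 3.2, $|\hat x_1-\hat x_2|\to\eta$ in probability at this stopping time. The worse arm is therefore pulled at least $(2-o(1))L/\eta^2$ times in expectation. Each such pull costs $2\eta$. At the end of the episode, the regret is at least $(4/\eta-o(1))L=(40000-o(1))\log T$.

(ii) Let $R_\pm$ be the regrets at time $T$, and let $V$ count the plays of $(2,3)$. Then
$$R_-\ge2\eta\,\mathbb E_-V\ge\eta T\,\mathbb P_-(V>T/2),\qquad R_+\ge\eta T\,\mathbb P_+(V\le T/2).$$
The systems differ only at $(2,3)$, where one play has Kullback–Leibler divergence $4\eta^2$. By the chain rule, the laws of the histories satisfy
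$$\mathrm{KL}(\mathbb P_-,\mathbb P_+)=4\eta^2\,\mathbb E_-V\le2\eta R_- .$$
The Bretagnolle–Huber inequality [6, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for any event $E$. It gives
$$R_-+R_+\ge\tfrac12\eta T\,e^{-2\eta R_-}.$$
If (4) held for both systems, the left side would be $O(\log T)$ and the right side at least $T^{0.424-o(1)}$. This is impossible. □

### 4.2 The Margin Condition

**Setting:** Fix $\gamma<1$, a sample size $s$, and an integer $b$ with $0\le b\le s/2$ and $b+r>q$. Let $k_1=2$. Agent 1 has means $(0,2)$ in $b$ environments and $(3,2)$ in all others. Agent 2 has mean $1$ in one fixed environment of the second kind and $0$ elsewhere, whatever Agent 1 plays.

Choose $k_2\ge s$ with $b\le(1-\gamma)k_2/2$. The Majority Condition then holds with $i^{\mathsf M}=1$. Every round in which Agent 1 plays arm 2 costs at least $1$. Let $\mathcal S$ contain all $b$ minority environments. Then $g=s-b\ge s/2$, so the printed hypothesis holds.

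**Proposition 4.2.** *Let $u=(q-b)^+$, so that $u<r$. For every $T_0$ and $\delta_0$, along the ends of episodes,*
$$\mathrm{Regret}_T\ge T^{\,1-u/r-o(1)} .$$
*If $u=0$, then $\mathrm{Regret}_T\ge(1-o(1))T$ along these times.*

*Proof.* Let $X_1,X_2$ be the first rewards from the two arms in a majority environment. Since $Z_2=(X_2-X_1)^2/4$, the run stops at once and votes for arm 2 if $X_2-X_1\ge2\sqrt{\beta_2(\delta_l')}$. As $X_2-X_1\sim\mathcal N(-1,2)$, this has probability $e^{-(1+o(1))L'}$.

Fix $u$ sampled majority environments, which is possible because $u\le q\le g$. All of their runs err in this way with probability $e^{-(u/r+o(1))L}$, or with probability one if $u=0$.

The remaining runs are independent of this event. Minority environments have $\rho=2$ and majority environments have $\rho=8$. By Lemmas 3.1 and 3.2, with probability tending to one, every minority run votes for arm 2 within $3L'$ pulls and every remaining majority run needs more than $7L'$ pulls.

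On the intersection of these events, arm 2 reaches the quota before arm 1 receives a vote, because $b+u\ge q$. Agent 1 then plays arm 2 for at least $T_l-3sL'=(1-o(1))T$ rounds. Multiplying by the probability of the intersection proves both claims. □

For example, $k_2=4$, $s=3$, $\gamma=1/2$ and $b=1$ give linear regret, and a uniform sample contains the minority environment with probability $3/4$. Failure also occurs without sampling: $k_2=s=5$, $\gamma=3/5$ and $b=1$ give regret at least $T^{1/2-o(1)}$.

## 5 CONCLUSION

The algorithm of [9] has logarithmic regret when its quota is high enough that no rival arm can reach it with fewer than $r$ errors. Its exploration cost is controlled by the easiest environments that agree on the majority arm. With these two corrections, the analysis takes a vote count and one estimate per episode. The printed theorem fails if either correction is simply omitted.
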